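\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Consistent Plans on Time Scales]{Consistent Plans in the Calculus of Variations\\ on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the Lagrangian depends on the free end-point, a minimizer ceases to be optimal as time passes, and one looks instead for a consistent plan. We determine, for every compact time scale, exactly how smooth the Lagrangian must be to guarantee such a plan under weak coupling. Its derivatives of order $k$ may grow like $C^kh_k^{-2}$, where $h_k$ is the $k$th Taylor monomial of the time scale, and no faster. In particular, the critical Gevrey index is $2/d$, where $d$ is the upper Minkowski dimension of the time scale.
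\end{abstract}

\maketitle

\section{Introduction}

Hilger's calculus \cite{Hilger,BP} allows any closed subset $\T$ of the real line to serve as the set of times. The corresponding calculus of variations \cite{Bohner} treats continuous, discrete and $q$-difference problems together. In this setting Malinowska and Torres \cite{MT}, answering a question of Zinober, studied the functional
\begin{equation}\label{eq:MT}
\int_\tau^T f\bigl(t,x^\sigma(t),x^\Delta(t),x(T)\bigr)\Delta t ,
\qquad x(\tau)\text{ given},\quad x(T)\text{ free}.
\end{equation}
Such functionals model production under royalties that depend on the final cumulative output \cite{CTZ}. It is proved in \cite{MT} that a minimizer obeys the usual Euler--Lagrange equation, while its terminal momentum equals $-\int_\tau^T f_z\,\Delta t$, where $z$ is the last argument of $f$.

This natural boundary condition depends on the initial time $\tau$. A firm that reconsiders the problem at a later date will therefore, in general, abandon the minimizer it had chosen. If it cannot bind itself, it needs a \emph{consistent plan} in the sense of Strotz \cite{Strotz} and Pollak \cite{Pollak}: a feedback rule from which it never pays to deviate, given that the rule will be followed afterwards. We ask when \eqref{eq:MT} has such a plan.

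Existence is known to be delicate for time-inconsistent problems. It can fail in discrete time \cite{PY}. In continuous time, with non-exponential discounting, Ekeland and Lazrak \cite[Theorem~5]{EL} announced a local existence theorem of Ekeland and Nirenberg for analytic data. Yong \cite{Yong} treated linear-quadratic problems through discrete approximations. General existence, and the passage from discrete to continuous time, were left open in \cite{BKM}. Recent general theorems on both questions rely on nondegenerate noise (see \cite{Desmettre,LMW} and the references there). For degenerate noise, L\"u, Ma and Wang \cite{LMW} construct set-valued solutions and give a smooth problem with no continuous equilibrium. We know of no result for a general time scale.

The optimality conditions of \cite{MT} have the same form on all time scales. The answer to our question, in contrast, depends on the fine geometry of $\T$. Let $h_k=h_k(T,a)$ be the Taylor monomials of $\T$, and consider Lagrangians whose derivatives of order $k$ are bounded by $C^{k+1}M_k$. We prove that all of them have consistent plans for small values of a coupling parameter if and only if
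\[
\sup_{k\ge1}\,\bigl(h_k^2M_k\bigr)^{1/k}<\infty .
\]
When this condition holds, the plan is the limit of backward induction on finite grids. When it fails, a generic Lagrangian of the form $\frac12v^2+\varphi(z)$ has no Lipschitz consistent plan, however weak the coupling.

Section~\ref{sec:prm} collects the tools. In Section~\ref{sec:mr} we formulate the problem and state the criterion (Theorem~\ref{thm:main}) and the convergence result (Theorem~\ref{thm:conv}). We then derive the Euler--Lagrange equation of a consistent plan (Theorem~\ref{thm:EL}) and prove the two halves of the criterion. The corollaries show that $C^\infty$ smoothness suffices only on finite time scales, that the critical growth in $q$-calculus is $q^{k^2}$, and that the critical Gevrey index is twice the reciprocal of the upper Minkowski dimension.

The existence proof is a form of the method of majorants, which Leray and Ohya \cite{LO} used for weakly hyperbolic systems in Gevrey classes. Our majorants are moments built from the exponential function of $\T$. The nonexistence proof compares metric entropies \cite{KT}. This idea was used for inverse problems by Mandache \cite{Mandache}, and was combined with an iterated small gain of regularity by Koch, R\"uland and Salo \cite{KRS}. We obtain the gain by Kruzhkov's doubling of variables \cite{Kruzhkov}. The main point is that the accumulated gain is given by the same exponential function that governs the majorants.

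\section{Preliminaries}
\label{sec:prm}

We follow \cite{BP,BP2}. Throughout, $\T\subset\R$ is compact and $a=\min\T<T=\max\T$. Intervals of time are intersected with $\T$ unless they are called real. We write $\sigma$ and $\rho$ for the forward and backward jump operators, with $\sigma(T)=T$, and put $\mu(t)=\sigma(t)-t$ and $y^\sigma=y\circ\sigma$.

The integral $\int_c^d y\,\Delta t$ is taken over $[c,d)$ with respect to the $\Delta$-measure. This is Lebesgue measure restricted to $\T$, plus an atom of mass $\mu(t)$ at each right-scattered point. A Lipschitz function on $\T$ is delta differentiable almost everywhere and is the integral of its derivative \cite{CV}. The product rule reads $(yp)^\Delta=y^\Delta p+y^\sigma p^\Delta$.

For $\lambda\ge0$, the solution of $y^\Delta=\lambda y$, $y(c)=1$, is
\begin{equation}\label{eq:exp}
e_\lambda(t,c)=e^{\lambda|\T\cap[c,t]|}\prod_{r\in[c,t)}\bigl(1+\lambda\mu(r)\bigr),\qquad t\ge c,
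\end{equation}
where $|\cdot|$ denotes Lebesgue measure. The \emph{Taylor monomials} are given by $h_0(t,a)=1$ and $h_{k+1}(t,a)=\int_a^th_k(r,a)\Delta r$. With $h_k=h_k(T,a)$ we have
\begin{equation}\label{eq:series}
e_\lambda(T,a)=\sum_{k\ge0}h_k\lambda^k .
\end{equation}
All the $h_k$ are positive if $\T$ is infinite. They do not increase when $\T$ is replaced by a finite subset containing $a$ and $T$, because the series of $e_\lambda(d,c)$ begins with $1+\lambda(d-c)$.

\begin{example}\label{ex:h}
On the real interval $[0,1]$ we have $h_k=1/k!$. On $\{0,1,\dots,N\}$ we have $h_k=\binom Nk$. On $\{0\}\cup\{q^{-j}:j\ge0\}$, $q>1$, we have $h_k=\prod_{i=1}^k\frac{q-1}{q^i-1}$.
\end{example}

For a smooth map $F$, let $|F|_k$ be the supremum of the norm of its $k$th derivative, viewed as a multilinear map. Time is always a parameter in this notation. Products of normed spaces carry the maximum norm.

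\begin{definition}
A \emph{weight sequence} is a positive sequence $M=(M_k)_{k\ge0}$ such that $M_0=1$ and $M_k/k!$ is log-convex. It is \emph{stable} if $M_{k+1}\le C^{k+1}M_k$ for some $C$. A family of maps is \emph{of class $M$} if $|F|_k\le C^{k+1}M_k$ for all $k\ge0$, with one constant $C$ for the whole family. We denote by $\mathcal E_M$ the Banach space of smooth functions $\varphi:\R\to\R$ with $\|\varphi\|=\sup_k|\varphi|_k/M_k<\infty$.
\end{definition}

These are the Denjoy--Carleman classes. The choice $M_k=k!^s$, $s\ge1$, gives the Gevrey class of order $s$. We use the following classical facts.

\begin{lemma}[\cite{Komatsu,BM}]\label{lem:DC}
Let $M$ be a stable weight sequence. Derivatives, products and compositions of maps of class $M$ are of class $M$. So is a bounded smooth map $y$ defined implicitly by $F(x,y(x))=0$, where $F$ is of class $M$ and $F_y^{-1}$ is bounded. In each case the new constant depends only on $M$, the dimensions and the given bounds.
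\end{lemma}

\section{Main Results}
\label{sec:mr}

Let $\eps>0$. For each initial time $\tau\in[a,T)$ we consider the problem
\begin{equation}\label{eq:P}
\begin{gathered}
\text{minimize}\quad\int_\tau^Tf\bigl(t,x^\sigma(t),v(t),x(T)\bigr)\Delta t,\\
x^\Delta(t)=\eps v(t),\qquad x(\tau)\in\R^n\text{ given}\quad(x(T)\text{ free}).
\end{gathered}
\end{equation}
For $\eps=1$ this is \eqref{eq:MT}. Changing $\eps$ amounts to dilating the time scale, so on a real interval a small $\eps$ means a short horizon. For $f=\frac12|v|^2+g(t,x,z)$ it also amounts to using the Lagrangian $\frac12|x^\Delta|^2+\eps^2g$, whence the name coupling parameter.

By a \emph{Lagrangian} we mean a function $f(t,x,v,z)$ on $\T\times\R^{3n}$ with the following properties. It is smooth in $(x,v,z)$. The function and each of these derivatives are jointly continuous, and bounded on every slab $\{|v|\le r\}$. Finally, $f_{vv}\ge c_0I$ for some $c_0>0$. We say that $f$ is of class $M$ if the family $f(t,\cdot)$, $t\in\T$, is of class $M$ on every slab.

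\begin{definition}\label{def:fb}
A \emph{feedback} is a bounded map $u:[a,T)\times\R^n\to\R^n$ that is right-continuous in $t$, Lipschitz in $x$ uniformly in $t$, and regressive. Regressive means that each map $x\mapsto x+\eps\mu(t)u(t,x)$ is a bi-Lipschitz homeomorphism of $\R^n$.
\end{definition}

Regressivity is automatic at all but finitely many $t$. For a feedback $u$, the problem $x^\Delta=\eps u(t,x)$, $x(T)=z$, has a unique solution $X(t,z)$. By Gronwall's inequality the maps $X(t,\cdot)$ are bi-Lipschitz homeomorphisms, uniformly in $t$. Their inverses $Z(t,\cdot)$ give the end-point reached from a given state. Put $U(t,z)=u(t,X(t,z))$. The cost $V(t,x)$ of following $u$ from $(t,x)$ is the Lipschitz function determined by
\begin{equation}\label{eq:V}
V(t,X(t,z))=\int_t^Tf\bigl(r,X^\sigma(r,z),U(r,z),z\bigr)\Delta r .
\end{equation}
Using a constant control $v$ on $[t,t')$, and $u$ afterwards, costs
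\[
J(t,x;t',v)=\int_t^{t'}f\bigl(r,x+\eps(\sigma(r)-t)v,v,Z(t',y)\bigr)\Delta r+V(t',y),
\]
where $y=x+\eps(t'-t)v$.

\begin{definition}
A feedback is a \emph{consistent plan} if, for all $t<T$ and $x,v\in\R^n$,
\begin{align*}
J(t,x;\sigma(t),v)&\ge V(t,x)&&\text{if $t$ is right-scattered},\\
\liminf_{t'\downarrow t}\frac{J(t,x;t',v)-V(t,x)}{t'-t}&\ge0&&\text{if $t$ is right-dense}.
\end{align*}
\end{definition}

On a finite time scale this is subgame perfection. On a real interval it is the equilibrium condition of \cite{EL}.

\begin{theorem}\label{thm:main}
Let $\T$ be a compact time scale and $M$ a stable weight sequence. Consider the condition
\begin{equation}\label{eq:crit}
\sup_{k\ge1}\,\bigl(h_k^2M_k\bigr)^{1/k}<\infty .
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{eq:crit} holds, then for every $n$ and every Lagrangian of class $M$ there is $\eps_0>0$ such that \eqref{eq:P} has a consistent plan whenever $0<\eps\le\eps_0$.
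\item[(ii)] If \eqref{eq:crit} fails, then for all $\varphi$ outside a meagre subset of $\mathcal E_M$, problem \eqref{eq:P} with $n=1$ and
\begin{equation}\label{eq:model}
f=\tfrac12v^2+\varphi(z)
\end{equation}
has no consistent plan for any $\eps>0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:conv}
In Theorem~\ref{thm:main}(i) one can choose $\eps_0$ so that the following also holds for $0<\eps\le\eps_0$. On every finite set $\mathbb S$ with $\{a,T\}\subset\mathbb S\subset\T$, backward induction has a unique minimizer at each step and yields a consistent plan. As $\mathbb S\to\T$ in the Hausdorff distance, its trajectories $X_{\mathbb S}(t,z)$, interpolated linearly in $t$, converge locally uniformly to those of a consistent plan on $\T$.
\end{theorem}

\subsection{The Euler--Lagrange equation of a consistent plan}

In the next statement and its proof, the derivatives of $f$ are evaluated at $(t,X^\sigma,U,z)$. Gradients are column vectors.

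\begin{theorem}\label{thm:EL}
Let $u$ be a consistent plan. Put $P(t,z)=f_v$ for $t<T$ and $P(T,z)=0$. Then $P$ is Lipschitz, and for almost every $z$ and all $t$,
\begin{equation}\label{eq:EL}
P(t,z)=-\eps\int_t^T\Bigl[f_x+(X_z^\sigma)^{-\top}f_z\Bigr]\Delta r .
\end{equation}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:foc}
\eps V_x(t,X(t,z))=-f_v\quad\text{for almost every }(t,z).
\end{equation}
Let $x=X(t,z)$. If $t$ is right-scattered, put $y=X^\sigma(t,z)$. For all $x'$ we have
\[
V(t,x')\le\mu(t)f\Bigl(t,y,\frac{y-x'}{\eps\mu(t)},z\Bigr)+V(\sigma(t),y),
\]
with equality at $x'=x$. This gives \eqref{eq:foc} wherever $V(t,\cdot)$ is differentiable.

On the right-dense points the $\Delta$-measure is Lebesgue measure. Extend $V$ to a Lipschitz function on $\R^{1+n}$. At a point of differentiability with $t$ right-dense, consistency gives $f(t,x,v,z)+V_t+\eps V_x\cdot v\ge0$ for all $v$. By \eqref{eq:V}, equality holds at $v=u(t,x)$. Differentiating in $v$ and using Rademacher's theorem, we obtain \eqref{eq:foc}.

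By Fubini's theorem, for almost every $z$ the derivative $U_z(t,z)$ exists and \eqref{eq:foc} holds for almost every $t$. Fix such a $z$. By dominated convergence, $X_z=I-\eps\int_t^TU_z\Delta r$ exists for all $t$, and
\begin{equation}\label{eq:dV}
\partial_z\bigl[V(t,X(t,z))\bigr]=\int_t^T\bigl[(X_z^\sigma)^\top f_x+U_z^\top f_v+f_z\bigr]\Delta r .
\end{equation}
Define $\hat P$ by $X_z^\top\hat P=-\eps\,\partial_z[V(t,X)]$. It is Lipschitz in $t$, vanishes at $T$, and equals $f_v$ almost everywhere by \eqref{eq:foc}. Since $f_v$ is right-continuous and right-scattered points have positive measure, $\hat P=P$ for all $t$. The product rule applied to \eqref{eq:dV} gives
\[
\eps U_z^\top P+(X_z^\sigma)^\top P^\Delta=\eps\bigl[(X_z^\sigma)^\top f_x+U_z^\top f_v+f_z\bigr].
\]
The terms containing $U_z$ cancel, and \eqref{eq:EL} follows. Finally, $P$ is Lipschitz in $z$ by its definition, and then in $t$ by \eqref{eq:EL}.
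\end{proof}

\begin{remark}
In \cite{MT} the term $f_z$ appears in the boundary condition. For a consistent plan the classical condition $P(T,z)=0$ returns, and $f_z$ moves into the equation. There it couples neighbouring trajectories through $X_z$, so that \eqref{eq:EL} is a partial dynamic equation.
\end{remark}

\begin{example}
Take $f=\frac12v^2+z$, which is unbounded but can be treated by hand. The minimizer chosen at time $\tau$ is the constant control $v=-\eps(T-\tau)$. The feedback $u(t,x)=-\eps(T-t)$ is a consistent plan. It satisfies \eqref{eq:EL} with $X_z=1$.
\end{example}

\subsection{Existence}

For $\lambda>0$ put $\omega(t)=(1+\lambda)^{-3}e_\lambda(t,a)^{-1}$. Given $R\ge1$, define the majorants
\begin{align*}
\alpha_k(t)&=R^k\int_0^\infty\lambda^{2k}\,\omega(t)^2\,d\lambda,\\
\beta_k(t)&=R^k\int_0^\infty\lambda^{2k}(1+\lambda)\,\omega(t)\,\omega^\sigma(t)\,d\lambda,\\
\gamma_k(t)&=R^k\int_0^\infty\lambda^{2k}(1+\lambda)^2\,\omega^\sigma(t)^2\,d\lambda .
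\end{align*}
They are nonincreasing in $t$. They may be infinite for large $k$, in which case the corresponding estimates below are void. Since $e_\lambda\ge1$,
\begin{equation}\label{eq:low}
\alpha_k\le R^k\quad(k\le2),\qquad\beta_k+\gamma_k\le R^k\quad(k\le1).
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:shift}
\alpha_k(T)\le\alpha_k^\sigma\le\beta_k,\qquad\alpha_{k+1}^\sigma\le R\gamma_k .
\end{equation}
We have $\omega^\Delta=-\lambda\omega^\sigma$, and so $(1+\lambda)\int_t^T\omega^\sigma\Delta r\le L\,\omega(t)$ with $L=1+T-a$. Together with the monotonicity of $\omega$, this gives
\begin{equation}\label{eq:int}
\int_t^T\beta_k\,\Delta r\le L\alpha_k(t),\qquad\int_t^T(\beta_k+\gamma_k)\Delta r\le2L\beta_k(t).
\end{equation}
Thus two integrations in time compensate for one derivative in $z$. The next lemma shows that the majorants also survive nonlinear operations.

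\begin{lemma}\label{lem:comp}
Fix $t$, and let $\theta_k=\beta_k(t)$ for all $k$, or $\theta_k=\beta_k(t)+\gamma_k(t)$ for all $k$. Suppose that $|F|_k\le K8^{-k}\alpha_k(T)$ for $k\ge0$ and $|g|_k\le\theta_k/\theta_1$ for $k\ge1$. Then $|F\circ g|_k\le K\theta_k$ for all $k\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:exp}, the factor multiplying $\lambda^{2k}$ in $\beta_k$ or $\gamma_k$ has the form $e^{-c\lambda}\prod_i(1+\lambda c_i)^{-1}$, with $c\ge0$ and a nonempty summable family of numbers $c_i>0$. This is the Laplace transform of $S=c+\sum c_i\xi_i$, where the $\xi_i$ are independent standard exponential random variables. Hence each of the two majorants has the form $R^k(2k)!\,\mathbb E[S^{-2k-1}]$. Moment sequences, the sequence $\binom{2k}k$, and sums and products of log-convex sequences are log-convex. Therefore $m_k=\theta_k/k!^2$ is log-convex.

The case $k=0$ is clear from \eqref{eq:shift}. Let $k\ge1$ and $\theta_k<\infty$, so that all the earlier terms are finite. Log-convexity gives
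\[
m_j\prod_{i=1}^j\frac{m_{k_i}}{m_1}\le m_k\quad\text{whenever }k_1+\dots+k_j=k,\ k_i\ge1 .
\]
From $\sum_{i=1}^{p-1}i!(p-i)!\le4(p-1)!$ and induction on $j$ we get
\[
j!\sum_{k_1+\dots+k_j=k}k_1!\cdots k_j!\le4^{j-1}j!\,(k-j+1)!\le4^{j-1}k! .
\]
Since $|F|_j\le K8^{-j}\theta_j$, the formula of Fa\`a di Bruno yields
\[
\frac{|F\circ g|_k}{k!}\le\sum_{j=1}^k\frac{|F|_j}{j!}\sum_{k_1+\dots+k_j=k}\ \prod_{i=1}^j\frac{|g|_{k_i}}{k_i!}
\le Km_kk!\sum_{j\ge1}8^{-j}4^{j-1}\le\frac{K\theta_k}{k!}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
Let $M$ be stable and $h_k^2M_k\le C_0^{2k}$ for all $k$. Then $\alpha_k(T)\ge c^{k+1}R^kM_k$, where $c>0$ depends only on $M$ and $C_0$.
\end{lemma}

\begin{proof}
Put $r_k=M_{k+1}/M_k$ and $\lambda_k=\sqrt{r_k}/(2C_0)$. By log-convexity, $M_j\ge M_kr_k^{j-k}$ for all $j$. So \eqref{eq:series} gives $e_{\lambda_k}(T,a)\le2r_k^{k/2}M_k^{-1/2}$. Integrating only over $(0,\lambda_k)$, we find
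\[
\alpha_k(T)\ge\frac{R^k\lambda_k^{2k+1}}{(2k+1)(1+\lambda_k)^6e_{\lambda_k}(T,a)^2}
\ge\frac{R^kM_k\,\lambda_k}{4(2C_0)^{2k}(2k+1)(1+\lambda_k)^6}.
\]
It remains to note that $M_1\le r_k\le C^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Step 1: a fixed point problem.} Since $f_{vv}\ge c_0I$, the equation $f_v(t,z+y,v,z)=p$ has a unique solution $v=\mathcal A(t;z,y,p)$, which is bounded for bounded $p$. For a matrix $Q$ put $\mathcal B(t;z,y,p,Q)=f_x+(I+Q)^{-\top}f_z$, with the derivatives evaluated at $(t,z+y,\mathcal A,z)$. With $X=z+Y$, the equations $X^\Delta=\eps U$ and \eqref{eq:EL} say that $(Y,P)$ is a fixed point of
\begin{equation}\label{eq:Gamma}
\Gamma(Y,P)=-\eps\Bigl(\int_t^T\mathcal A(r;z,Y^\sigma,P)\Delta r,\ \int_t^T\mathcal B(r;z,Y^\sigma,P,Y_z^\sigma)\Delta r\Bigr).
\end{equation}
Let $\Omega$ be the convex set where $z\in\R^n$ and $|y|,|p|,|Q|\le\frac12$. By Lemma~\ref{lem:DC}, the maps $F=\mathcal A,\mathcal B$ are of class $M$ on $\Omega$, uniformly in $t$. So are the maps
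\[
F^\sharp(g,\tilde g,\zeta)=\int_0^1DF\bigl(\tilde g+s(g-\tilde g)\bigr)\zeta\,ds,\qquad g,\tilde g\in\Omega,\quad|\zeta|\le\tfrac12 .
\]
By Lemma~\ref{lem:lower} we can fix $R$ and $K$ so that all four maps satisfy
\begin{equation}\label{eq:F}
|\cdot|_k\le K8^{-k}\alpha_k(T),\qquad k\ge0 .
\end{equation}

\emph{Step 2: contraction.} Consider pairs $(Y,P)$ whose $z$-derivatives of all orders are bounded and continuous. Let $\|(Y,P)\|$ be the infimum of all $d>0$ such that
\[
|Y(t,\cdot)|_k\le d\,\alpha_k(t),\qquad|P(t,\cdot)|_k\le d\,\beta_k(t)\qquad\text{for all }t,k .
\]
Put $\eta=1/(2R^2)$ and let $\|(Y,P)\|\le\eta$. Let $g$ denote the argument of $F$ in \eqref{eq:Gamma}, as a function of $z$. Take $\theta=\beta$ if $F=\mathcal A$, and $\theta=\beta+\gamma$ if $F=\mathcal B$. By \eqref{eq:shift}, each component of $g$ other than $z$ has $k$th derivative bounded by $\eta R\theta_k$. By \eqref{eq:low}, $g$ then takes values in $\Omega$ and $|g|_k\le\theta_k/\theta_1$ for $k\ge1$. Lemma~\ref{lem:comp} and \eqref{eq:int} give
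\[
\|\Gamma(Y,P)\|\le2\eps LK .
\]
For two such pairs at distance $d>0$, write
\[
F(g)-F(\tilde g)=\frac d\eta\,F^\sharp\Bigl(g,\tilde g,\frac\eta d(g-\tilde g)\Bigr).
\]
The argument of $F^\sharp$ obeys the same bounds. So the images under $\Gamma$ are at distance at most $2\eps LKd/\eta$.

If $4\eps LK\le\eta$, the iterates $\Gamma^i(0,0)$ therefore stay in the ball of radius $\eta$, and successive distances are at least halved. By \eqref{eq:low}, the first components converge uniformly with two $z$-derivatives, and the second components with one. The limit is a fixed point $(Y,P)$ with
\begin{equation}\label{eq:small}
|Y(t,\cdot)|_k\le C\eps\quad(k\le2),\qquad|P(t,\cdot)|_k\le C\eps\quad(k\le1).
\end{equation}
Here and in Step~3 the constants do not depend on $\eps$.

\emph{Step 3: verification.} For small $\eps$, $X(t,\cdot)$ is a diffeomorphism, and its inverse $Z(t,\cdot)$ has bounded first and second derivatives. Put $U=\mathcal A(t;z,Y^\sigma,P)$ and $u(t,x)=U(t,Z(t,x))$. Then $x+\eps\mu(t)u(t,x)=X(\sigma(t),Z(t,x))$, and $u$ is a feedback with trajectories $X$. By \eqref{eq:EL} and \eqref{eq:dV}, the functions $X_z^\top P$ and $-\eps\,\partial_z[V(t,X)]$ have the same delta derivative, and both vanish at $T$. Hence
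\begin{equation}\label{eq:Vx}
\eps V_x(t,X(t,z))=-P(t,z).
\end{equation}
So $V_x$ is continuous, and $V_x$ and $V_{xx}$ are bounded by \eqref{eq:small}.

Let $x=X(t,z)$ and $u=u(t,x)$. If $t$ is right-dense, \eqref{eq:V} and \eqref{eq:Vx} give
\[
\lim_{t'\downarrow t}\frac{J(t,x;t',v)-V(t,x)}{t'-t}=f(t,x,v,z)-f(t,x,u,z)-f_v(t,x,u,z)\cdot(v-u),
\]
which is nonnegative by convexity.

If $t$ is right-scattered, we must show that $u$ minimizes
\[
\Psi(v)=f\bigl(t,y,v,Z(\sigma(t),y)\bigr)+\frac{V(\sigma(t),y)-V(\sigma(t),x)}{\mu(t)},\qquad y=x+\eps\mu(t)v .
\]
By \eqref{eq:EL} and \eqref{eq:Vx}, $\nabla\Psi(u)=P+\mu P^\Delta-P^\sigma=0$. Also $\Psi(0)\le C$ and $\Psi(v)\ge\frac12c_0|v|^2-C|v|-C$. Thus $\Psi$ has minimizers, and they lie, together with $u$, in a ball independent of $t$, $x$ and $\eps$. On this ball the Hessian of $\Psi$ is $f_{vv}+O(\eps)$, which is positive definite for small $\eps$. So $u$ is the unique minimizer.
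\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The monomials of $\mathbb S$ do not exceed those of $\T$. Hence the preceding proof works on all the sets $\mathbb S$ with the same constants. Step~3, applied from the last point backwards, identifies the resulting plan as the unique outcome of backward induction.

For real $s\in[a,T)$ put $\pi_{\mathbb S}(s)=\max\{r\in\mathbb S:r\le s\}$ and $\pi^+_{\mathbb S}(s)=\inf\{r\in\mathbb S:r>s\}$. Define $\pi_\T$ and $\pi_\T^+$ in the same way. After linear interpolation across the gaps, \eqref{eq:Gamma} becomes an ordinary integral in $s$, with $r$ and $\sigma(r)$ replaced by $\pi(s)$ and $\pi^+(s)$.

As $\mathbb S\to\T$, we have $\pi_{\mathbb S}\to\pi_\T$ and $\pi^+_{\mathbb S}\to\pi^+_\T$ outside a countable set. For fixed $i$, each $z$-derivative of $\Gamma_{\mathbb S}^i(0,0)$ is bounded and Lipschitz, uniformly in $\mathbb S$. By induction on $i$ and dominated convergence, it converges locally uniformly to the same derivative of $\Gamma_\T^i(0,0)$. Since the $i$th iterates are uniformly within $C2^{-i}$ of the fixed points, the fixed points converge as well.
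\end{proof}

\subsection{Nonexistence}

For the Lagrangian \eqref{eq:model}, Theorem~\ref{thm:EL} gives $X^\Delta=\eps P$ and $X_z^\sigma P^\Delta=\eps\varphi'(z)$. Where $\varphi'\ne0$, we may take $w=-\varphi(z)$ as a new variable. This removes $\varphi$ from the equation and places its inverse in the terminal value of $X$. We shall show that the possible terminal values form a very small set.

Fix a real interval $I=[w_0,w_1]$ and a number $B\ge1$. Let $\mathcal S$ be the set of Lipschitz functions $X$ on $\T\times I$ with $|X|\le B$ and $B^{-1}\le X_w\le B$ for which there is a Lipschitz function $P$ satisfying
\begin{equation}\label{eq:S}
X(t,w)=X(T,w)-\int_t^TP\,\Delta r,\qquad P(t,w)=\int_t^T\frac{\Delta r}{X_w^\sigma}
\end{equation}
for almost every $w$ and all $t$. Until the end of Lemma~\ref{lem:entropy}, constants $C$ depend only on $B$, $|I|$ and $T-a$.

By a \emph{difference} we mean a function $y=X-\tilde X$ with $X,\tilde X\in\mathcal S$. Put $p=P-\tilde P$. For almost every $w$, the derivative $y_w(t,w)$ exists for all $t$ and is continuous in $t$. Indeed, by Fubini's theorem the first equation in \eqref{eq:S} can be differentiated under the integral. Moreover, for almost every $w$,
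\begin{equation}\label{eq:diff}
y^\Delta=p,\qquad p(t,w)=-\int_t^T\kappa\,y_w^\sigma\,\Delta r,\qquad\kappa=\frac1{X_w^\sigma\tilde X_w^\sigma}\in[B^{-2},B^2].
\end{equation}
We call $w$ \emph{regular} if it has all these properties. Equation \eqref{eq:diff} is parabolic, with $w$ as the evolution variable, $\T$ as the space, and a Neumann condition at $T$.

A \emph{test function} is an indefinite delta integral $g$ of a bounded right-continuous function $g^\Delta$ on $\T$. The value $g^\Delta(T)$ does not affect $g$ and is part of the data.

\begin{lemma}\label{lem:touch}
Let $y$ be a difference, $w$ a regular value and $g$ a test function. Suppose that $y(\cdot,w)-g$ attains its maximum over $[t_-,t_+]$ at $t>t_-$, where either $t<t_+$, or $t=T$ and $g^\Delta(T)\ge0$. If, for some $\Lambda\in\R$,
\[
g^\Delta(t)-g^\Delta(r)\le\Lambda(t-r)\quad\text{for all }r\in[t_-,t),
\]
then $y_w(t,w)\le\max\{B^2\Lambda,B^{-2}\Lambda\}$.
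\end{lemma}

\begin{proof}
In both cases $p(t)\le g^\Delta(t)$. For each $r_0\in[t_-,t)$ we have $\int_{r_0}^t(p-g^\Delta)\Delta r\ge0$, so $p(r)\ge g^\Delta(r)$ for some $r\in[r_0,t)$. For this $r$,
\[
\int_r^t\kappa\,y_w^\sigma\,\Delta s=p(t)-p(r)\le\Lambda(t-r).
\]
If $t$ is left-scattered, take $r_0=\rho(t)$. Otherwise let $r_0\uparrow t$ and use the continuity of $y_w(\cdot,w)$.
\end{proof}

We combine the lemma with the following \emph{comparison argument}. Let $\Phi(\xi,w)$ be continuous and uniformly Lipschitz in $w$, with $\xi$ in a compact set. Suppose that $\Phi\le0$ for the initial value of $w$, and that for almost every $w$ we have $\Phi_w\le0$ wherever $\Phi(\cdot,w)$ attains a positive maximum. Then $\Phi\le0$ for all later $w$. Indeed, $\max_\xi\Phi$ is Lipschitz, and its derivative equals $\Phi_w$ at any maximum point, whenever both exist.

In particular, taking $g$ constant, we obtain a maximum principle. The maximum of $|y|$ on $[c,T]\times[w',w_1]$ is attained where $t=c$ or $w=w'$.

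\begin{lemma}\label{lem:mod}
Let $b,c\in\T$ with $c-b\ge\delta>0$, and let $w'\in I$. Suppose that a difference $y$ satisfies, for $w\ge w'$,
\begin{equation}\label{eq:hyp}
|y(t,w)|\le D\quad(t>b),\qquad|y(b,w)|\le D(c-b)/\delta .
\end{equation}
Then for $w,\tilde w\in[w'+\delta^2,w_1]$:
\begin{itemize}
\item[(a)] $|y(t,w)-y(t',w)|\le CD|t-t'|/\delta$ for $t,t'\in[c,T]$;
\item[(b)] $|y(c,w)-y(c,\tilde w)|\le CD|w-\tilde w|^{1/2}/\delta$;
\item[(c)] if $c=\sigma(b)$, then $|y(c,w)-y(c,\tilde w)|\le CD|w-\tilde w|/(\delta\mu(b))$.
\end{itemize}
\end{lemma}

\begin{proof}
Only the linear relations \eqref{eq:diff} are used, so we may take $D=1$. Let $G(t)=\int_c^t(r-c)\Delta r$, so that $G^\Delta(t)=t-c$. Then $G\ge0$, and $G(t)\ge\frac12(c-t)^2$ for $t\le c$. In particular,
\begin{equation}\label{eq:osc}
\text{the oscillation of $y$ on $[b,T]\times[w',w_1]$ is at most }4G(b)/\delta^2 .
\end{equation}

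Put $k_0=16B^4$. Let $\psi(s)=k_0\delta^{-2}(2\delta s-s^2/2)$ for $s\le2\delta$, and $\psi(s)=2k_0$ for $s\ge2\delta$. This function is concave, nondecreasing and $C^1$, with $\psi(\delta)\ge2$. Fix $w_*\in[w'+\delta^2,w_1]$. For $b\le t'\le t\le T$ and $w_*-\delta^2\le w\le w_*$ define
\[
\Phi=y(t,w)-y(t',w)-\psi(t-t')-4\delta^{-2}\bigl(G(t')+w_*-w\bigr).
\]
By \eqref{eq:osc}, $\Phi\le0$ when $t'=b$. When $t'>b$ we have $y(t,w)-y(t',w)\le2$. Hence $\Phi\le0$ also when $w=w_*-\delta^2$, when $t-t'\ge\delta$, and when $t=t'$. So a positive maximum in $(t,t')$ can occur only where $b<t'<t<t'+\delta$.

At such a maximum, with $w$ regular, we apply Lemma~\ref{lem:touch} twice. First take $g=\psi(\cdot-t')$ on $[t',T]$, with $g^\Delta(T)=\psi'(T-t')\ge0$. Concavity gives $g^\Delta(t)\le\psi'(t-t')$. For $r\in[t',t)$,
\[
g^\Delta(r)=\psi'\Bigl(\frac{r+\sigma(r)}2-t'\Bigr)\ge\psi'(t-t')+\frac{k_0}{2\delta^2}(t-r).
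\]
Thus $y_w(t,w)\le-8B^2\delta^{-2}$. Next apply the lemma to $-y$ and $g=\psi(t-\cdot)+4\delta^{-2}G$ on $[b,t]$, at the point $t'$. The first summand is concave, so its delta derivative is nonincreasing. Thus $-y_w(t',w)\le4B^2\delta^{-2}$. Altogether,
\[
\Phi_w\le(-8B^2+4B^2+4)\delta^{-2}\le0,
\]
and the comparison argument gives $\Phi\le0$.

The same holds for $-y$. Taking $w=w_*$ and one of the two points equal to $c$, we obtain
\begin{equation}\label{eq:lip}
|y(t,w_*)-y(c,w_*)|\le2k_0|t-c|/\delta+4G(t)/\delta^2,\qquad t\in[b,T],
\end{equation}
where the last term can be omitted for $t\ge c$. The hypotheses remain true when $c$ is increased, so (a) follows.

For (b), let $0<s\le\delta$. The lower bounds on $G$ give $|t-c|\le G(t)/s+t-c+2s$. Hence the right side of \eqref{eq:lip} is at most
\[
g(t)=\frac{2k_0}\delta\Bigl(\frac{G(t)}s+t-c+2s\Bigr)+\frac{4G(t)}{\delta^2}.
\]
The function $g^\Delta$ is affine and positive at $T$, and its slope $\Lambda$ satisfies $0<\Lambda\le C/(\delta s)$. On $[b,T]\times[w_*,w_1]$ consider
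\[
y(t,w)-y(c,w_*)-g(t)-B^2\Lambda(w-w_*).
\]
This function is nonpositive at $w=w_*$ by \eqref{eq:lip}, and at $t=b$ by \eqref{eq:osc}. By Lemma~\ref{lem:touch} and comparison, it is nonpositive everywhere. Setting $t=c$ and repeating the argument for $-y$, we get
\[
|y(c,w)-y(c,w_*)|\le Cs/\delta+C(w-w_*)/(\delta s).
\]
Choose $s=(w-w_*)^{1/2}$ if this is at most $\delta$. Otherwise (b) is trivial.

For (c), note that $|p(b,w)|\le2/\delta$ by \eqref{eq:hyp}, and $|p(c,w)|\le C/\delta$ by (a), or because $p(T,w)=0$. By \eqref{eq:diff}, $\mu(b)\kappa(b,w)y_w(c,w)=p(c,w)-p(b,w)$ for almost every $w$, and (c) follows.
\end{proof}

Diameters of families of functions are taken in the supremum norm.

\begin{lemma}\label{lem:split}
Let $\delta\le1$, $c-b\ge\delta$ and $w_0\le w'\le w_1-\delta^2$. Let $\mathcal F\subset\mathcal S$ be a family all of whose differences satisfy \eqref{eq:hyp}. Put $\vartheta=\delta/(576\mu(b))$ if $c=\sigma(b)$, and $\vartheta=1/576$ otherwise. Then $\mathcal F$ splits into at most $\exp(C\delta^{-2})$ subfamilies of diameter at most $\vartheta D$ on $[c,T]\times[w'+\delta^2,w_1]$.
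\end{lemma}

\begin{proof}
Fix $\tilde X\in\mathcal F$. Restrict the functions $y=X-\tilde X$, $X\in\mathcal F$, to the two sides $t=c$ and $w=w'+\delta^2$. On the second side, interpolate linearly across the gaps. Note that $\vartheta\ge\delta/C$. By Lemma~\ref{lem:mod}, each side has a grid of at most $C\delta^{-2}$ points such that every $y$ oscillates by at most $\vartheta D/3$ between neighbouring points. Here we use (a) on the second side, and on the first we use (c) if $c=\sigma(b)$ and (b) otherwise.

Record the integer part of $3y/(\vartheta D)$ at the grid points. On each side the first entry has at most $C/\vartheta$ possible values. Each later entry has at most three, once its predecessor is known. So there are at most $\exp(C\delta^{-2})$ records. Two members of $\mathcal F$ with the same record differ by at most $\vartheta D$ on both sides, and hence on the whole rectangle by the maximum principle.
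\end{proof}

Iterating this lemma across the time scale produces the exponential function. Let $I'$ be the right half of $I$.

\begin{lemma}\label{lem:entropy}
For every small $\delta>0$ there is an integer $m$, with $1\le m\le(T-a)/\delta$, such that $\mathcal S$ splits into at most $\exp(Cm\delta^{-2})$ families whose diameter on $\{T\}\times I'$ is at most $C\,4^{-m}e_{1/\delta}(T,a)^{-2}$.
\end{lemma}

\begin{proof}
Put $t_0=a$ and $t_{i+1}=\min\{t\in\T:t\ge t_i+\delta\}$, stopping at the first $t_m$ with $T-t_m<\delta$. Let $\ell_i=t_{i+1}-t_i\ge\delta$. The block $[t_i,t_{i+1}]$ consists of a piece of length at most $\delta$, followed by at most one gap. So \eqref{eq:exp} gives
\begin{equation}\label{eq:block}
e_{1/\delta}(t_{i+1},t_i)\le e\,(1+\ell_i/\delta)\le6\ell_i/\delta,\qquad e_{1/\delta}(T,t_m)\le e .
\end{equation}

Suppose that a family has diameter at most $D$ on $[t_i,T]\times[w',w_1]$. We claim that it splits into at most $\exp(C\delta^{-2})$ families of diameter at most $D\delta^2/(144\ell_i^2)$ on $[t_{i+1},T]\times[w'+2\delta^2,w_1]$.

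If $\ell_i<2\delta$, this follows from Lemma~\ref{lem:split} with $b=t_i$ and $c=t_{i+1}$. If $\ell_i\ge2\delta$, take $c=t_{i+1}$ and $b=\rho(c)\ge t_i$. Then $c=\sigma(b)$ and $\mu(b)\ge\ell_i/2\ge\delta$. One application of Lemma~\ref{lem:split} gives families of diameter at most $D'=D\delta/\mu(b)$ on $[c,T]\times[w'+\delta^2,w_1]$. At $t=b$ their diameter is still at most $D=D'\mu(b)/\delta$. So \eqref{eq:hyp} holds with $D'$ and $w'+\delta^2$. A second application gives diameter at most $D\delta^2/(576\mu(b)^2)$, which proves the claim.

By \eqref{eq:block}, the $i$th block divides the bound on the diameter by at least $4e_{1/\delta}(t_{i+1},t_i)^2$. Start with $D=2B$ and $w'=w_0$, and pass through all $m$ blocks. The total advance in $w$ is $2m\delta^2\le2(T-a)\delta$, which is at most $|I|/2$ for small $\delta$.
\end{proof}

\begin{theorem}\label{thm:nec}
Let $M$ be any weight sequence. Let $\Sigma$ be the set of $\varphi\in\mathcal E_M$ for which the Lagrangian \eqref{eq:model} has a consistent plan for some $\eps>0$. If $\Sigma$ is not meagre, then there is a constant $C$ with $h_k^2M_{k-1}\le C^k$ for all $k\ge1$.
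\end{theorem}

For stable $M$ this conclusion implies \eqref{eq:crit}. Hence Theorem~\ref{thm:nec} contains Theorem~\ref{thm:main}(ii).

\begin{proof}
\emph{Step 1: localization.} For any feedback, $X(t,\cdot)$ is a homeomorphism of $\R$ at bounded distance from the identity, so it is increasing. Thus $\Sigma=\bigcup_{j\ge1}\Sigma_j$, where $\Sigma_j$ consists of those $\varphi$ that admit a consistent plan with
\[
j^{-1}\le\eps\le j,\qquad|X-z|\le j,\qquad j^{-1}\le X_z\le j .
\]
Some $\Sigma_j$ is dense in an open ball $\mathcal U$. Passing to a smaller ball, we may assume that the centre $\varphi_0$ is not constant. Choose a compact real interval $H_0$ on which $\varphi_0'\ne0$. Choose a compact interval $I$ in the interior of $-\varphi_0(H_0)$. Then choose a compact interval $H\subset H_0$ with $-\varphi_0(H)$ in the interior of $I'$. All three have positive length.

Decrease the radius $r_0$ of $\mathcal U$ so that, for all $\varphi\in\mathcal U$, the derivative $\varphi'$ has a fixed sign and is uniformly bounded away from zero on $H_0$, and
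\[
I\subset-\varphi(H_0),\qquad-\varphi(H)\subset I' .
\]
Let $\chi_\varphi:I\to H_0$ be the inverse of $-\varphi$. For each $\varphi\in\Sigma_j\cap\mathcal U$ select $\eps$ and a plan as above. By Theorem~\ref{thm:EL}, the pair
\[
\pm\bigl(\eps^{-1}X(t,\chi_\varphi(w)),\ P(t,\chi_\varphi(w))\bigr),
\]
with the sign of $-\varphi'$, satisfies \eqref{eq:S}. Its first component belongs to $\mathcal S$, for a constant $B$ independent of $\varphi$, and has terminal value $\pm\chi_\varphi/\eps$.

\emph{Step 2: an upper bound.} Let $\delta$ be small, take $m$ from Lemma~\ref{lem:entropy}, and put
\[
d=4^{-m}e_{1/\delta}(T,a)^{-2}.
\]
Sort the elements of $\Sigma_j\cap\mathcal U$ by the family of Lemma~\ref{lem:entropy} into which they fall, and by the integer part of $\eps/d$. Since $\log(1/d)\le C/\delta$, there are at most $\exp(C_1m\delta^{-2})$ classes.

If $\varphi$ and $\tilde\varphi$ are in the same class, then $|\chi_\varphi-\chi_{\tilde\varphi}|\le Cd$ on $I'$. For $z\in H$ and $w=-\varphi(z)$ this gives
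\begin{equation}\label{eq:close}
|\varphi(z)-\tilde\varphi(z)|=\bigl|\tilde\varphi(\chi_{\tilde\varphi}(w))-\tilde\varphi(\chi_\varphi(w))\bigr|\le C_2d .
\end{equation}
The constants $C_1$ and $C_2$ do not depend on $\delta$.

\emph{Step 3: a lower bound.} Let $N=\lceil2C_1\delta^{-2}\rceil$, and consider the functions
\[
\varphi_0(z)+4C_2d\sum_{i=1}^N\nu_i\sin\frac{2\pi iz}{|H|},\qquad\nu_i\in\{1,\dots,2^m\}.
\]
There are $2^{mN}>\exp(C_1m\delta^{-2})$ of them. A Fourier sine coefficient is at most twice the supremum norm, so any two of them are at distance at least $2C_2d$ on $H$. Suppose that they all belonged to $\mathcal U$. By density, $\Sigma_j\cap\mathcal U$ would contain $2^{mN}$ functions at mutual distances greater than $C_2d$ on $H$. This contradicts \eqref{eq:close}. So one of them lies outside $\mathcal U$.

The norm of $\sin\xi z$ in $\mathcal E_M$ is $\Theta(\xi)=\sup_k\xi^k/M_k$. This is finite and nondecreasing in $\xi$, since $M_k\ge k!M_1^k$. We conclude that
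\[
r_0\le4C_2d\,2^mN\,\Theta(2\pi N/|H|).
\]
Now $2^md\le e_{1/\delta}(T,a)^{-2}$. With $\lambda=1/\delta$, there is therefore a constant $C_3$ such that
\[
h_k^2\lambda^{2k}\le e_\lambda(T,a)^2\le C_3\lambda^2\,\Theta(C_3\lambda^2)
\]
for all $k$ and all large $\lambda$. For large $k$ choose $\lambda$ so that $C_3\lambda^2$ equals $\xi=M_k/M_{k-1}\ge kM_1$. By log-convexity, $\Theta(\xi)=\xi^{k-1}/M_{k-1}$. Hence $h_k^2M_{k-1}\le C_3^k$. The remaining values of $k$ are absorbed into the constant.
\end{proof}

\begin{remark}
The obstruction is not a lack of convexity. If $\eps^2(T-a)^2|\varphi|_2<1$, the functional \eqref{eq:P} with Lagrangian \eqref{eq:model} is uniformly convex in the control. It then has a unique minimizer for every initial time and state. Nor does the obstruction come from infinity, since the proof uses \eqref{eq:EL} only for $z$ in a small interval.
\end{remark}

\begin{remark}
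Theorem~\ref{thm:main}(ii) concerns feedbacks in the sense of Definition~\ref{def:fb}. It does not exclude discontinuous, history-dependent or set-valued equilibria. In part (i), on an infinite time scale, the plan is singled out by Theorem~\ref{thm:conv}. We do not claim uniqueness among all feedbacks.
\end{remark}

\subsection{Particular time scales}

Call a class of Lagrangians \emph{solvable on $\T$} if each of its members has a consistent plan for all sufficiently small $\eps$.

\begin{corollary}
The class of all Lagrangians is solvable on $\T$ if and only if $\T$ is finite.
\end{corollary}

\begin{proof}
If $\T$ is finite, then $e_\lambda(T,a)$ is a polynomial and $\alpha_k(T)=\infty$ for large $k$. So \eqref{eq:F} holds for every Lagrangian, with $R=1$ and a suitable $K$. The rest of the existence proof is unchanged. If $\T$ is infinite, all the $h_k$ are positive. Choose a weight sequence with $M_{k-1}\ge k^kh_k^{-2}$ for $k\ge2$, and apply Theorem~\ref{thm:nec} and Baire's theorem.
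\end{proof}

From Example~\ref{ex:h} we obtain the criterion for the $q$-calculus of variations.

\begin{corollary}
Let $\T=\{0\}\cup\{q^{-j}:j\ge0\}$ with $q>1$, and let $M$ be stable. The class $M$ is solvable on $\T$ if and only if $M_k\le C^kq^{k^2}$ for some $C$ and all $k$.
\end{corollary}

Finally, let $\mu_1\ge\mu_2\ge\cdots$ be the lengths of the gaps of $\T$, completed by zeros if there are only finitely many.

\begin{corollary}\label{cor:dim}
The Gevrey classes of order $1\le s\le2$ are solvable on every compact time scale. The class of order $s>2$ is solvable on $\T$ if and only if
\[
|\T|=0\quad\text{and}\quad\mu_k=O(k^{-s/2}).
\]
In particular, if $\T$ has upper Minkowski dimension $d$, then the Gevrey class of order $s$ is solvable for $s<2/d$ and is not solvable for $s>2/d$.
\end{corollary}

\begin{proof}
By \eqref{eq:exp} and \eqref{eq:series},
\[
\max\bigl\{|\T|^k/k!,\ \mu_k^k\bigr\}\le h_k\le(T-a)^k/k! .
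\]
The upper bound gives \eqref{eq:crit} for $s\le2$. The lower bound shows that the stated conditions are necessary for $s>2$. Conversely, these conditions imply
\[
\log e_\lambda(T,a)\le\int_0^\infty\log\bigl(1+C\lambda x^{-s/2}\bigr)dx=C'\lambda^{2/s}.
\]
Taking $\lambda=k^{s/2}$ in $h_k\le\lambda^{-k}e_\lambda(T,a)$ gives \eqref{eq:crit}. For the last assertion, recall that $d=1$ if $|\T|>0$, and that $d=\inf\{\gamma>0:\mu_k=O(k^{-1/\gamma})\}$ if $|\T|=0$ (see \cite[Chapter~3]{Tricot}).
\end{proof}

\begin{example}
Corollary~\ref{cor:dim} also decides the borderline order. The Gevrey class of order $s$ is solvable exactly for
\begin{itemize}
\item $s\le2$, on any time scale of positive measure;
\item $s\le2\log3/\log2$, on the middle-third Cantor set;
\item $s\le4$, on $\{0\}\cup\{1/j:j\ge1\}$.
\end{itemize}
The last set is countable and has Hausdorff dimension zero. So the Minkowski dimension cannot be replaced by the Hausdorff dimension.
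\end{example}

\end{document}
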